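# The Most Confident of Many Source Models Can Be No Better Than One, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Confident-anchor pseudo labeling gives each target point the label proposed by its most confident source model. We ask how much this rule can gain from many sources when their training may be designed freely. We construct a binary hypothesis class of VC dimension at most 22 on which the worst-case gain is only a constant factor. Let $n$ sources train independently, each on $k$ noiseless examples from the target distribution itself. For all training rules and every $n$, some realizable distribution makes the most confident source wrong with probability at least $1/(28k)$. One source alone achieves $22/(k+1)$, and pooling the data achieves $22/(nk+1)$. On the same class, we prove a positive error floor depending only on $k$ for every fixed rule that combines one real score per source and changes its decision boundedly often in each score. Such rules include weighted averages and ReLU networks of bounded size. The scores may have infinite precision. Shared randomness and retraining on unlabeled target data are not covered.

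## 1 Introduction

Multi-source-free domain adaptation (MSFDA) [1, 2, 3] classifies target data using several trained source models, without their training sets. Dong *et al.* [1] analyze it through *anchor points*, which are target points on which some source is highly confident. They assume that the most confident source labels each anchor correctly, and show that additional sources raise the probability of obtaining many anchors.

However, their guarantee stops improving at the accuracy of one source. If the source predictors have error $\epsilon$ and the confidence threshold is $\tau$, their Theorem 2 leaves a fraction $\epsilon/(1-\tau)$ of the target uncovered, however many sources there are. A corresponding term remains in their generalization bound.

One may hope to remove this loss by training the sources to report better confidences. For thresholds on a line this works. If each source is confident exactly where its $k$ examples force the label, then $n$ sources drawn from the target distribution give error at most $2/(nk+1)$. It is also hard to rule out such an improvement in general. A single real confidence can encode an entire training set, so counting transmitted bits proves nothing.

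We show that the improvement is nevertheless impossible for some class of constant VC dimension, even without domain shift or label noise. Our contributions, all for independently trained sources, are as follows:

- On a fixed class of VC dimension at most 22, the minimax error of the most confident source is $\Theta(1/k)$, uniformly in $n$. Pooling the source data gives $O(1/(nk))$.

- On the same class, no fixed aggregator of scalar scores with boundedly many decision changes per score can bring the worst-case error below a constant $c_k>0$. This constant depends neither on $n$ nor on the number of changes allowed.

- Both results follow from a Ramsey-theoretic reduction. On suitable domains, it replaces arbitrary real scores by finite order information, while the VC dimension stays bounded.

## 2 Related Work

**Multi-Source-Free Domain Adaptation** has mainly been analyzed through upper bounds for given source predictors [1, 2, 3]. Mansour *et al.* [4] show that fixed convex combinations can fail when the domains differ, and that density-weighted combinations retain the source error $\epsilon$ on mixtures. Zemer *et al.* [5] give a convex source-free formulation with risk at most $\epsilon$ plus a residual. We ask whether any training of the sources can push the error far below that of one source.

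**Ensembles of Independently Trained Models** can be statistically efficient. A majority of three consistent learners is an optimal PAC learner [6, 7]. Agents holding one example each can vote consistently for every fixed distribution [8]. Our bounds are worst-case over distributions, so they do not conflict with these results. The closest negative result we know is due to Shamir *et al.* [9], who show that averaging the parameters of local empirical minimizers can be no better than using one machine. It concerns a particular estimator in convex optimization. The general PAC lower bound [10] decays as $1/(nk)$, and communication lower bounds [11] restrict the messages. Our bounds do not decay with $n$, and they allow all training rules and unlimited precision.

**Ramsey Methods** have long been used to make algorithms order-invariant [12], including learning algorithms [13]. We use the Ramsey theorem of Evans, Hubička and Nešetřil [14] and the canonization technique of [15]. Our induction is in the spirit of round elimination [16]. The chaining step in Section A.4 follows the idea that invariant orders on grids are lexicographic [17], and our likelihood-ratio argument resembles that of Hellman and Cover [18]. Bourneuf *et al.* [19] use Ramsey theory to force large VC dimension in completions of partial classes. Here we need the opposite: a total class with strong Ramsey properties and small VC dimension.

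## 3 Problem Setting

Let $\mathcal X$ be countable and $\mathcal H\subset\{0,1\}^{\mathcal X}$. A domain $P$ on $\mathcal X\times\{0,1\}$ is *realizable* if some $h\in\mathcal H$ has zero error on it. All $n$ source domains equal the target domain $P$. Thus the meta distribution of [1] is a point mass, and its Meta and Regular Domain Assumptions hold.

Source $i$ produces a score function $g_i:\mathcal X\to\mathbb R$. An *aggregator* is a map $\Phi:\mathcal X\times\mathbb R^n\to\{0,1\}$, fixed before any data are drawn. The risk is
$$\mathcal L(P)=\Pr\big[\Phi(x,g_1(x),\dots,g_n(x))\ne y\big],$$
where the probability covers the training and a fresh example $(x,y)\sim P$.

Rank the sources at $x$ by their *confidence* $|g_i(x)|$, breaking ties in favor of the smaller index. An aggregator is *top-$r$* if it depends only on $x$ and on the indices and scores of the first $r$ sources. The *anchor rule* is the top-1 aggregator that outputs 1 exactly when the first score is nonnegative.

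For a softmax predictor $(h^i_0,h^i_1)$, put $g_i=h^i_1-h^i_0$. Then $x$ is a $\tau$-anchor in the sense of [1] exactly when $\max_i|g_i(x)|\ge\tau$, and the anchor rule gives its pseudo label.

## 4 Theoretical Analysis

**Assumption 1 (Independent Training.)** *Each source computes its score function from its own $k$ i.i.d. examples from $P$ and its own randomness. The samples and random seeds are independent.*

The training rules may differ between sources and may depend on $\mathcal H,n,k$ and $\Phi$. They need not be proper or computable.

**Assumption 2 (Tame Aggregator.)** *There is a finite $B$ such that, whenever $x$ and all scores but one are fixed, $\mathbb R$ splits into at most $B$ intervals on which $\Phi$ is constant in the remaining score.*

The anchor rule is monotone in each score, so it is tame with $B=2$. The same holds for majority votes, medians, and thresholded weighted sums whose weights depend arbitrarily on $x$. Thresholded ReLU networks of bounded size are tame too. The bound $B$ may grow arbitrarily with $n$ and $k$.

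**Theorem 1** *There are a countable set $\mathcal X$ and a class $\mathcal H\subset\{0,1\}^{\mathcal X}$ of VC dimension at most 22 with the following property. Let $k\ge1$ and $1\le r\le n$. For all training rules satisfying Assumption 1 and every top-$r$ aggregator satisfying Assumption 2, some finitely supported realizable domain $P$ has*
$$\mathcal L(P)\ge\frac1{28\,kr}.$$

The one-inclusion predictor has expected error at most $v/(m+1)$ from $m$ realizable examples at VC dimension $v$ [20]. Let one source report this prediction as $\pm1$ and let the others report 0. Hence, for every $n$, the anchor rule satisfies
$$\frac1{28k}\ \le\ \inf_{\text{training rules}}\ \sup_{P\text{ realizable}}\mathcal L(P)\ \le\ \frac{22}{k+1}.$$
With access to the source data, the same predictor achieves $22/(nk+1)$.

**Corollary 1** *For this class and all softmax predictors trained under Assumption 1, some realizable domain has the following property. For every $\tau\in(0,1]$, a fresh target point is a correctly pseudo-labeled $\tau$-anchor with probability at most $1-1/(28k)$.*

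Indeed, the anchor rule is correct on every such point. One source can reach expected error of order $1/k$, so the loss of order $\epsilon$ in [1, Theorem 2] cannot be trained away. A rule that covers more points must violate the assumption that anchors are correctly labeled.

The next theorem allows all sources to contribute to the decision.

**Theorem 2** *For the same class and every $k\ge1$, there is $c_k>0$ with the following property. For every $n$, all training rules satisfying Assumption 1, and every aggregator satisfying Assumption 2 with any $B$, some finitely supported realizable domain has $\mathcal L(P)\ge c_k$.*

Assumption 2 cannot be dropped from Theorem 2. Since $\mathcal X$ is countable, a score can encode its source's sample. An unrestricted aggregator can decode and pool these samples.

**Summary of Theoretical Analysis:** The source scores can contain all the information needed for error $O(1/(nk))$. On our class, selecting the most confident source still leaves worst-case error of order $1/k$. No tame aggregator makes that error vanish as $n$ grows.

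## 5 The Proposed Hypothesis Class

We start from the parity of two thresholds in the plane. Its label changes across the axes, so a source would like to report how close its examples are to the test point. We replace the plane by overlapping *cells*, each with two coordinate orders. The cells overlap simply enough to keep the VC dimension small. They also form rings that prevent the sources from agreeing on a numerical scale.

### 5.1 Cell Spaces

Fix $N$. A *space* is a finite set $A$ with a level map $\lambda:A\to[N]$ and a family of subsets called *cells*. For $C\subset A$ and an interval $J\subset[N]$, write $C[J]=C\cap\lambda^{-1}(J)$. We require:

**(S1)** The empty set and all singletons are cells. If $C,C'$ are cells, so are $C\cap C'$ and every $C[J]$.

**(S2)** There are no five distinct points $p,p',z_1,z_2,z_3$, with $\lambda(p)\le\lambda(z_i)\le\lambda(p')$ for all $i$, such that for each $i$ some cell omits $z_i$ and contains the other four.

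A subset $S$ is *closed* if $C\cap S$ is a cell for every cell $C$. It is then a space with these intersections as its cells. Intersections of closed sets are closed, so every tuple has a smallest closed superset, its *closure*. An *embedding* is an isomorphism onto a closed subset, preserving levels and any orders present.

List the intervals of $[N]$ as $J_1,\dots,J_M$, by increasing right endpoint and then by decreasing left endpoint. Put $\mathcal J_j=\{J_1,\dots,J_j\}$. This family is closed under nonempty subintervals, and $J_M=[N]$.

A space has *stage $j$* if every cell with at least two points has its levels inside a member of $\mathcal J_j$. Let $A^{(j)}$ be $A$ with the additional cells $A[J]$ for $J\in\mathcal J_j$.

**Lemma 1** *(a) If $A$ is a space, so is $A^{(j)}$. (b) Suppose $S=A\cap A'$ is closed in both spaces and inherits the same structure from each. Then $A\cup A'$, with the cells of both, is a space in which $A$ and $A'$ are closed.*

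We call the space in (b) the *free amalgam*.

### 5.2 Locally Ordered Hypotheses

We use two classes of spaces. In both, each space carries an auxiliary linear order $\prec$.

- $\mathcal O_j$ consists of the stage-$j$ spaces with two further linear orders $<_1,<_2$.
- $\mathcal K$ consists of the spaces with two binary relations $<_1,<_2$ that hold only between points sharing a cell and are strict linear orders on every cell.

In $\mathcal K$, the relations may have cycles that pass through several cells.

Let $\mathcal X$ be the disjoint union, over all $N$, of one copy of each isomorphism class in $\mathcal K$. For a cell $C$ and initial segments $I_d$ of $(C,<_d)$, $d=1,2$, define
$$h_{C,I_1,I_2}(z)=1\iff z\in C\text{ and }z\text{ lies in both or neither of }I_1,I_2 .$$
Let $\mathcal H$ consist of these functions.

**Lemma 2** *The VC dimension of $\mathcal H$ is at most 22.*

### 5.3 Reduction to Order Types

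A finite subset of $\mathbb R^3$ is *generic* if any two of its points differ in all three coordinates. A generic tuple lists distinct points of such a set. Its *order type* consists of the three orders on its entries. We write $z^d$ for coordinate $d$ of $z$. The letters $s,s',s_i$ denote $k$-tuples, and $s(u)$ is the $u$-th entry of $s$.

A *placement* of a generic set $V$ is an injection $e$ into one cell of $\mathcal X$ such that $e(z)<_d e(z')$ exactly when $z^d<z'^d$, for $d=1,2$.

**Proposition 1** *Let $\chi$ color the tuples of length at most $t$ in $\mathcal X$ with finitely many colors. There is a coloring $\rho$ of order types such that:*

*(a) Every finite generic $V$ has a placement $e$ with $\chi(e(\bar z))=\rho(\bar z)$ for all generic tuples $\bar z$ in $V$ of length at most $t$.*

*(b) Suppose $2k+1\le t$ and $\chi(x,s,s')$ records the sign of $g(x,s)-g(x,s')$, where $g:\mathcal X\times\mathcal X^k\to\mathbb R$. Then there are no order type $\alpha$, index $u\in[k]$ and coordinate $d\in\{1,2\}$ for which*
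$$s(u)^d<s'(u)^d\ \Longrightarrow\ \rho(x,s,s')\text{ reports }g(x,s)<g(x,s') \tag{1}$$
*holds for all generic $(x,s,s')$ with $(x,s)$ and $(x,s')$ of order type $\alpha$.*

Part (b) says that a score cannot track the position of a sample point. It fails in the ordinary plane, where the coordinate itself is such a score. It implies that an aggregator cannot compare the positions of points held by different sources.

**Proposition 2** *Let $\Phi$ be tame, and let $\mathcal G_1,\dots,\mathcal G_n$ be finite sets of functions $\mathcal X\times\mathcal X^k\to\mathbb R$. There are binary functions $F_{\mathbf g}$ of generic tuples $(x,s_1,\dots,s_n)$, indexed by $\mathbf g\in\prod_i\mathcal G_i$, such that:*

*(a) Every finite generic $V$ has a placement $e$ with*
$$\Phi\big(ex,\,g_1(ex,es_1),\dots,g_n(ex,es_n)\big)=F_{\mathbf g}(x,s_1,\dots,s_n)$$
*for all $\mathbf g$ and all generic tuples in $V$.*

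*(b) $F_{\mathbf g}$ depends only on the $n$ separate order types of $(x,s_i)$ and on the order of all third coordinates.*

Theorems 1 and 2 then follow by hiding a short diagonal segment at the center of a planar cross. All proofs are in Section A.

## 6 Conclusion and Future Work

At constant VC dimension, the confident-anchor rule can be limited to the worst-case accuracy of one source, up to a constant factor, however the sources are independently trained. Every tame aggregator of scalar scores also has an error floor.

Our class is built for the lower bound, and the hard domain depends on $n$ and on the rules. The results concern the pseudo labels analyzed in [1], and do not bound the error of a model later retrained on unlabeled target data. We leave open the order of $c_k$, the behavior of natural classes such as halfspaces, and the effect of shared randomness or vector-valued outputs.

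# A Supplementary Material

## A.1 Proofs for Lemmas 1 and 2

**Step 1 (Lemma 1a).** Condition (S1) holds because $C\cap A[J]=C[J]$. A new cell containing $p,p'$ contains all three $z_i$, so it cannot take part in a violation of (S2).

**Step 2 (Lemma 1b).** A cell of $A'$ meets $A$ in a cell of $S$, hence in a cell of $A$, and symmetrically. This gives closedness and (S1). In a violation of (S2), two of the three cells come from one side, say $A$, and together contain all five points. Intersecting the third cell with $A$ gives a violation inside $A$.

**Step 3 (Lemma 2).** The cells of a space shatter no five points: take $p,p'$ of lowest and highest level and apply (S2).

Suppose $\mathcal H$ shatters a set $Z$ of size 23. The all-one labeling puts $Z$ inside a cell, so $<_1,<_2$ are linear on $Z$. The restriction of $h_{C,I_1,I_2}$ to $Z$ is determined by $C\cap Z$ and one initial segment of $Z$ in each order. By Sauer's lemma, the number of restrictions is at most
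$$24^2\sum_{i=0}^4\binom{23}{i}=6{,}280{,}128<2^{23},$$
a contradiction. ∎

## A.2 A Canonization Lemma

We use the following theorem. Its structures have relations and partial functions, and the values of each function symbol are sets of a fixed size. Substructures are closed under the functions. An amalgam is *free* if the two sides overlap only in the common substructure, and no tuple in a relation or function domain uses points outside it from both sides.

**Theorem ([14, Theorem 1.3]).** *Take a class of finite structures that is closed under substructures and has joint embedding and free amalgamation. Equip its members with all possible linear orders. For all ordered members $D,A$ and any finite number of colors, there is an ordered member $G$ such that every coloring of the copies of $D$ in $G$ is constant on those inside some copy of $A$.*

The *type* $\operatorname{tp}_A(\bar z)$ is the isomorphism class of the closure of $\bar z$, with its orders and with $\bar z$ marked. Embeddings preserve types. All tuples below have length at most $t$.

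**Lemma 3** *Fix $N$, and let $\mathcal C$ be $\mathcal K$ or some $\mathcal O_j$. Suppose each $G\in\mathcal C$ has a coloring $\chi_G$ of its tuples, with a common finite set of colors. There is a coloring $\rho$ of types such that every $A\in\mathcal C$ has an embedding $e$ into some $G\in\mathcal C$ with $\chi_G(e\bar z)=\rho(\operatorname{tp}_A\bar z)$ for all $\bar z$.*

**Step 1.** We first show that for each $A\in\mathcal C$ there is $G\in\mathcal C$ with the following property:

$(*)$ Every coloring of the tuples of $G$ by the given colors depends only on types on some embedded copy of $A$.

Encode levels by unary relations. For all $a,b\ge1$, introduce a partial function sending an $a$-tuple to the smallest cell containing it, whenever that cell exists and has $b$ points. These functions determine the cells. Their substructures are exactly the closed subsets: if $S$ is closed under the functions, then the smallest cell containing a nonempty set $C\cap S$ lies in both $C$ and $S$, and the converse is immediate.

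By Lemma 1(b), the cited theorem applies to $\mathcal K$, with $\prec$ as the added order. It also applies to stage-$j$ spaces with arbitrary extra unary marks.

Finite ordered structures have no nontrivial automorphisms. Thus tuples of a given type correspond bijectively to copies of its closure. Applying the theorem successively to the finitely many types in $A$ proves $(*)$ for these classes.

**Step 2.** Now let $A\in\mathcal O_j$ and take $m$ large. For each pair of strictly increasing maps $\mu_d:(A,<_d)\to[m]$, form a marked copy $A_\mu$. It retains $\prec$ and replaces $<_1,<_2$ by the marks $\mu_1,\mu_2$.

Apply Step 1 to the disjoint union of these copies, obtaining $G$. Define $<_d$ on $G$ by the mark $\mu_d$, breaking ties by $\prec$. Any coloring depends only on marked types on some copy of the union.

The marked type of a tuple in $A_\mu$ is determined by its type in $A$ and the two images of its closure under $\mu_1,\mu_2$. Each type in $A$ therefore defines a partial coloring of pairs of subsets of $[m]$, which we extend arbitrarily. For large $m$, the product Ramsey theorem gives two sets of size $|A|$ on which all these colorings are constant. The copy $A_\mu$ with these images proves $(*)$.

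**Step 3.** Enumerate $\mathcal C$ up to isomorphism. Apply $(*)$, with the given coloring $\chi_G$, to the disjoint union of its first $m$ members, extending linear orders arbitrarily. This colors the types occurring in those members. By diagonalization, these colorings converge pointwise along a subsequence as $m\to\infty$. Each $A$ has finitely many types, so the limit is the required $\rho$. ∎

## A.3 Proof for Proposition 1

**Step 1 (One coloring per stage).** Fix $N$. Every member of $\mathcal K$ has a copy in $\mathcal X$ and so is colored by $\chi$. Lemma 3 gives a coloring $\rho_M$ of the types of $\mathcal K$.

For $j=M,\dots,1$, obtain $\rho_{j-1}$ by applying Lemma 3 to $\mathcal O_{j-1}$ with
$$\chi_G(\bar z)=\rho_j\big(\operatorname{tp}_{G^{(j)}}\bar z\big).$$
This makes sense for $j=M$, because the whole of $G^{(M)}$ is a cell and hence $G^{(M)}\in\mathcal K$.

We claim that for $j<j'$, every $A\in\mathcal O_j$ is contained in some $G\in\mathcal O_{j'}$, with the same levels and orders on $A$, such that:

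- **(E1)** $G[J]$ is a cell for all $J\in\mathcal J_{j'}$.
- **(E2)** Cells of $A$ are cells of $G$. Every cell of $G$ meets $A$ in a cell of $A$ or in a set $A[J]$ with $J\in\mathcal J_{j'}$.
- **(E3)** $\rho_{j'}(\operatorname{tp}_G\bar z)=\rho_j(\operatorname{tp}_A\bar z)$ for all tuples in $A$.

For $j'=j+1$, take the embedding $A\to D$ supplied by Lemma 3 and put $G=D^{(j+1)}$. Iteration gives the general case. Note that $A$ need not be closed in $G$.

**Step 2 (Part (a)).** At stage 0, every subset is closed. Consider tuples with distinct levels on which $\prec$ is the level order. Their type is determined by their set of levels and their order type under $(<_1,<_2,\lambda)$.

Ramsey's theorem gives sets $Y_N\subset\{2,\dots,N-1\}$, with $|Y_N|\to\infty$, on which $\rho_0$ depends only on this order type. There are finitely many colorings of order types, so one of them, $\rho$, occurs for infinitely many $N$. We use only those $N$.

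Given $V$, assign it levels in a sufficiently large $Y_N$ according to the third coordinate. Use the first two coordinates for $<_1,<_2$. Apply Step 1 from stage 0 to stage $M$. The resulting space is itself a cell. Embedding it in $\mathcal X$ by the defining property of $\rho_M$ proves (a).

**Step 3 (Rings).** Suppose (1) holds for some $\alpha,u,d$. We will find thirty real scores, each smaller than the next around a cycle.

A *ring of stage $j$* consists of pieces $G_i\in\mathcal O_j$ and $k$-tuples $s_i$, indexed by $i\in\mathbb Z_{30}$, and a point $x$ in all pieces, such that:

- **(R1)** The levels and $\prec$ come from one level map and one linear order on $\bigcup_iG_i$.
- **(R2)** The set $S_i=G_{i-1}\cap G_i$ contains $x$ and $s_i$. It is closed in both pieces and inherits the same cells and orders from each.
- **(R3)** For each $z\ne x$, the indices of the pieces containing $z$ form a cyclic interval.
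- **(R4)** On the type of $(x,s_i,s_{i+1})$ in $G_i$, the coloring $\rho_j$ reports $g(x,s_i)<g(x,s_{i+1})$.

The *width* is the largest size of an interval in (R3). At stage $M$ we also require every piece to be a cell, so that (R4) is defined.

To build a ring of stage 0, suppose $\alpha$ puts $p$ sample points below $x$ in the third coordinate. Choose $2k+1$ levels in $Y_N$. In increasing order, give $p$ of them to the even tuples, $p$ to the odd tuples, one level $\ell$ to $x$, then $k-p$ to the even tuples and $k-p$ to the odd tuples. There are then $1<a\le\ell\le b<N$ with
$$\begin{aligned}\lambda(s_i)&\subset[1,a-1]\cup[\ell+1,b]&&(i\text{ even}),\\ \lambda(s_i)&\subset[a,\ell-1]\cup[b+1,N]&&(i\text{ odd}).\end{aligned}\tag{2}$$

Take the tuples pairwise disjoint, put $G_i=\{x\}\cup s_i\cup s_{i+1}$, and let $\prec$ refine the level order. Order each piece so that $(x,s_i)$ and $(x,s_{i+1})$ have order type $\alpha$ and $s_i(u)<_ds_{i+1}(u)$. This is possible by taking the first two coordinates of one tuple to be a small perturbation of those of the other. By (1), we have a ring of stage 0 and width 2.

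**Step 4 (Raising the stage).** Take a ring of stage $j<j'$ and width $w\le8$. Call one parity of indices *resting* and the other *active*. Assume that
$$S_i[J]\text{ is a cell for every resting }i\text{ and every }J\in\mathcal J_{j'}.\tag{3}$$

For each active $i$, form the free amalgam of $G_{i-1}$ and $G_i$. Extend $<_1,<_2$ to linear orders on it, which is possible because they agree on the overlap. Apply Step 1, using fresh points, to obtain $G_i^+\in\mathcal O_{j'}$. Extend the global order $\prec$ to the fresh points, consistently with each $G_i^+$.

By (E2) and (3), the neighboring sets $S_{i-1},S_{i+1}$ are closed in $G_i^+$ and have unchanged cells. By (E3), the two comparisons in (R4) persist.

Choose any closed set $S_i^+\subset G_i^+$ containing $x$ and $s_i$. Temporarily put $G_i^+$ in both positions $i-1$ and $i$. Each point $z\ne x$ now occupies a cyclic interval of size at most $w+2$. Since these intervals are short, the overlap at each resting index is still the old one.

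Cut the interval of $z$ between $i-1$ and $i$ whenever $i$ is active and $z\in G_i^+\setminus S_i^+$. Use a separate copy of $z$ on each resulting subinterval. Give these copies the same level and make them consecutive in $\prec$. Each tuple $s_i$ uses the copies present in positions $i-1$ and $i$.

This operation changes each piece only by an isomorphism. It keeps the resting overlaps and makes each active overlap a copy of $S_i^+$. We obtain a ring of stage $j'$ and width at most $w+2$ that still satisfies (2).

**Step 5 (Four rounds suffice).** Apply Step 4 as in the table. Its four families are strictly increasing initial segments of our list of intervals.

| Round | New family $\mathcal J_{j'}$ | Active $i$ | $S_i^+$ |
|---|---|---|---|
| 1 | intervals inside $[1,a-1]$ | even | $G_i^+[1,a-1]\cup\{x\}\cup s_i$ |
| 2 | intervals inside $[1,\ell-1]$ or $[a,\ell]$ | odd | $G_i^+[a,\ell]\cup s_i$ |
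| 3 | intervals inside $[1,b]$ | even | $G_i^+[1,b]$ |
| 4 | all intervals | odd | $G_i^+$ |

Each $S_i^+$ contains $x$ and $s_i$. Condition (3) holds in round 1 because the odd overlaps have no level below $a$. For the later rounds, let $J$ belong to the *next* round's family and use (2):

- After round 1, $S_i^+[J]=G_i^+[J\cap[1,a-1]]$ if $J\subset[1,\ell-1]$, and $S_i^+[J]\subset\{x\}$ if $J\subset[a,\ell]$.
- After round 2, $S_i^+[J]=G_i^+[J\cap[a,\ell]]$.
- After round 3, $S_i^+[J]=G_i^+[J\cap[1,b]]$.

All these sets are cells by (E1) and (S1), which gives (3) for the next round.

This also shows that $S_i^+$ is closed. A cell $C$ of $G_i^+$ with at least two points has its levels inside one such $J$, and then $C\cap S_i^+=C\cap S_i^+[J]$ is a cell. Closedness in round 4 is trivial. We obtain a ring of stage $M$ and width at most 10.

**Step 6 (Closing the ring).** Let $U=\bigcup_iG_i$ carry the cells and relations of all pieces.

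If two pieces share a point other than $x$, the shorter cyclic interval joining them has at most 10 positions. By (R3), every common point belongs to all pieces on that interval. Applying (R2) along it shows that the two pieces agree on the orders of their common points, and that a cell of either meets the other in a cell. The same conclusions are trivial if they share only $x$. Hence (S1) holds in $U$, and each piece is closed and keeps its own structure.

Suppose three cells violate (S2). One of $p,p'$ differs from $x$, so their three pieces lie in an interval of at most 10 positions. The middle cell contains four of the five points. The fifth lies in both outer cells, hence also in the middle piece. Intersecting the cells with that piece gives a violation there, which is impossible.

Each piece is a cell, so the relations hold only within cells and are linear on each cell. Thus $U\in\mathcal K$. Embed it in $\mathcal X$ by the defining property of $\rho_M$. Then (R4) gives real numbers
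$$g(x,s_0)<g(x,s_1)<\dots<g(x,s_{29})<g(x,s_0).$$
This contradiction proves (b). ∎

## A.4 Proof for Proposition 2

**Step 1.** Color $(x,s,s')$ by the signs of $g(x,s)-g(x,s')$ for all $g\in\bigcup_i\mathcal G_i$.

Color $(x,s_1,\dots,s_n)$ by recording, for each $\mathbf g$, the output of $\Phi$ and $n$ indices. The $i$-th index says which maximal interval of constancy, counted from the left, contains the $i$-th score when the other arguments are fixed. If $n=2$, record both colors.

There are finitely many colors by tameness. Take $\rho$ from Proposition 1, and let $F_{\mathbf g}$ be the output it reports. This gives (a).

**Step 2.** Fix the third coordinates and the separate order types. The allowed first two coordinates form an open convex set. The full order type changes only across hyperplanes $z^d=z'^d$, where $z,z'$ belong to different samples. Any two generic configurations are joined by a path crossing one such hyperplane at a time.

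Suppose (b) fails. Then some $F_{\mathbf g}$ changes at such a crossing, say with $z=s_i(u)$. Keep everything except $s_i$ fixed at the crossing, and let $\alpha$ be the order type of $(x,s_i)$.

Take any jointly generic perturbations $s^-,s^+$ sufficiently near $s_i$ with
$$s^-(u)^d<z'^d<s^+(u)^d .$$
Place both perturbations and all the fixed points simultaneously. The two outputs differ, so the $i$-th interval indices differ. These indices are determined by $\rho$ and do not depend on the perturbations chosen. Thus, for one fixed choice $g\in\{g_i,-g_i\}$, the coloring $\rho$ reports $g(x,s^-)<g(x,s^+)$ for all of them.

**Step 3.** Consider generic $(x,s,s')$ with $(x,s)$ and $(x,s')$ of order type $\alpha$. Call it *close* if, for every $v\in[k]$ and every coordinate, no other entry lies between $s(v)$ and $s'(v)$.

The order type of a close tuple is determined by $\alpha$ and the $3k$ signs of the coordinate differences. Every sign pattern with $s(u)^d<s'(u)^d$ occurs in Step 2. So (1) holds for close tuples.

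Now take any such $(x,s,s')$ with $s(u)^d<s'(u)^d$. The straight segment from $s$ to $s'$ stays in order type $\alpha$, with all coordinate gaps bounded away from zero. Subdivide it finely and perturb the interior tuples slightly. This gives a jointly generic chain in which consecutive tuples are close and coordinate $d$ of entry $u$ increases.

Place the whole chain by Proposition 1(a). The real scores increase at every step, so (1) holds for its endpoints. This contradicts Proposition 1(b). ∎

## A.5 From Planar Distributions to Domains

**Step 1 (Finitely many seeds).** Fix training rules, a tame aggregator and $\eta>0$. Given $x$ and the labeled samples, generate each score by applying its quantile function to an independent uniform variable. This preserves the risk.

Divide $(0,1)$ into $T$ equal bins, and round the uniform variables to bin midpoints one at a time. Quantile functions are monotone, so the output is nonconstant on at most $B$ bins of each variable. The risk changes by at most $nB/T$ on every domain. Choose $T$ so that
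$$\big(nB+(nk+1)^2\big)/T<\eta.$$

Source $i$ now uses a finite set $\mathcal G_i$ of functions, indexed by its bin and its $k$ labels. Apply Proposition 2 to these sets.

**Step 2 (Profiles).** A *profile* $q$ is a piecewise constant map from $(0,1)$ to distributions on the four directions $\{\pm1\}^2$. Draw a uniform radius $R\in(0,1)$, a direction $\sigma\sim q(R)$, and an independent uniform $\Lambda\in(0,1)$. Output the point $(R\sigma_1,R\sigma_2,\Lambda)$ with label $\mathbb 1[\sigma_1=\sigma_2]$.

Let $\mathcal E(q)$ be the error of $F_{\mathbf g}$ when the test point and all samples are drawn in this way, with $\mathbf g$ selected by the sample labels and independent uniform bins. We claim that
$$\text{some finitely supported realizable }P\text{ has }\mathcal L(P)\ge\mathcal E(q)-\eta.\tag{4}$$

Draw $T$ points from $q$. They are almost surely generic. Place them in a cell by Proposition 2(a), choosing one placement per order type, and let $P$ be uniform on their labeled images. In each of the first two coordinates, an initial segment of the cell contains exactly those placed points whose coordinate is negative. Hence $P$ is realizable.

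The $nk+1$ draws from $P$ are distinct except with probability at most $(nk+1)^2/T$. Conditional on distinctness, their preimages are i.i.d. from $q$, and the rounded ensemble outputs $F_{\mathbf g}$. Averaging over $P$ proves (4).

**Step 3 (Words).** The *word* of a sample records the ranking of its $k$ radii and its directions in order of increasing radius. Let $W$ be the finite set of words, and let $P_q$ be their law under $q$. A word determines the labels and the first two coordinate orders of the sample together with the planar origin.

Let $\xi$ consist of the bins and the order of all third coordinates. It is independent of the planar data. By Proposition 2(b), for a test point at the planar origin the output is a function $F_\xi(w_1,\dots,w_n)$ of the words.

**Step 4 (Recentering).** Call $q$ a *$(y,\gamma)$-profile* if on $(0,\gamma)$ it is uniform on the two directions $\pm\sigma$ with label $y$. This part of the distribution is a central segment of mass $\gamma$. A test point $x$ on it splits it into parts of masses $\gamma_-,\gamma_+$, lying in directions $-\sigma,\sigma$ from $x$.

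Fix an ordering of the four directions. Define $q^x$ to equal $q$ on $(\gamma,1)$. On $(0,\gamma)$, let it use the directions $-\sigma,\sigma$ on consecutive intervals of lengths $\gamma_-,\gamma_+$, arranged in the fixed ordering.

Send $x$ to the origin. Map the two parts of the segment affinely onto their new positions, preserving orientation, and fix all outer points. This map preserves labels and both coordinate orders, and sends the law of $q$ to that of $q^x$. Therefore, conditional on the planar position of $x$ and on $\xi$, the output is distributed as
$$F_\xi(w_1,\dots,w_n),\qquad w_i\text{ i.i.d. from }P_{q^x}.\tag{5}$$

## A.6 Proof for Theorem 1

**Step 1.** Put $\gamma=1/(4kr+1)$. Let $q_y$ be the $(y,\gamma)$-profile that is uniform on all four directions outside $(0,\gamma)$. Let $\upsilon$ be the uniform distribution on $W$.

The ranking of the radii is uniform and independent of the sorted directions. Given that $j$ points are central, each word has probability at most $4^j\upsilon(w)$, with equality when $j=0$. Averaging over $j\sim\mathrm{Bin}(k,\gamma)$ gives, for both $y$ and every central $x$,
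$$\theta\mu\le P_{q_y^x}\le\mu,\qquad\text{where }\ \mu=(1+3\gamma)^k\upsilon,\quad\theta=\Big(\frac{1-\gamma}{1+3\gamma}\Big)^k.\tag{6}$$

**Step 2.** Fix $\xi$ and a test point at the planar origin. For every source $i$ and word $w$, choose a sample with that word. Choose all these samples jointly generic, with third coordinates that are small perturbations of fixed values in the order $\xi$.

Place them simultaneously by Proposition 2(a). We obtain a point $x^*$ and real scores $\psi_i(w)$ with
$$F_\xi(w_1,\dots,w_n)=\Phi\big(x^*,\psi_1(w_1),\dots,\psi_n(w_n)\big).$$

Rank all pairs $(i,w)$ by $|\psi_i(w)|$, breaking ties in favor of smaller $i$ and then arbitrarily. Since $\Phi$ is top-$r$, the output is determined by the $r$ highest pairs among $(1,w_1),\dots,(n,w_n)$.

**Step 3.** For each $i$, define a probability measure $\nu_i\le\mu$ on $W$ by taking the mass of $\mu$ from the highest pair $(i,w)$ downward until the total is 1.

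Write $Q=P_{q_y^x}$. By (6), $Q\ge\theta\nu_i$. Also, every set $Z\subset W$ that is upward closed in the ranking for source $i$ satisfies
$$\nu_i(Z)=\min\{1,\mu(Z)\}\ge Q(Z).$$

Take a decreasing list of pairs $(i_1,v_1),\dots,(i_r,v_r)$ with distinct sources. Under $Q^n$, it is the list of the $r$ highest pairs with probability
$$\prod_{j=1}^rQ(v_j)\prod_{i\notin\{i_1,\dots,i_r\}}Q\{w:(i,w)\text{ is below }(i_r,v_r)\}.$$
This is at least $\theta^r$ times the corresponding probability under $\nu_1\otimes\dots\otimes\nu_n$.

Let $\pi_\xi$ be the probability that $F_\xi=1$ under the latter measure. It depends on neither $x$ nor $y$. Summing over lists gives
$$Q^n(F_\xi=1)\ge\theta^r\pi_\xi,\qquad Q^n(F_\xi=0)\ge\theta^r(1-\pi_\xi).$$

**Step 4.** Use the first inequality for $y=0$ and the second for $y=1$. The test point is central with probability $\gamma$, so (5) gives
$$\mathcal E(q_0)+\mathcal E(q_1)\ge\gamma\theta^r=\frac1{4kr+1}\Big(\frac{kr}{kr+1}\Big)^{kr}\ge\frac1{5e\,kr}.$$
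One of the two errors is at least $1/(10e\,kr)$. Since $10e<28$, statement (4) with sufficiently small $\eta$ gives the bound. Lemma 2 completes the proof. ∎

## A.7 Proof for Theorem 2

We show that the effect of a short central segment on the word distribution can be reproduced exactly by a small change in the rest of the profile.

**Step 1.** Consider profiles that cycle $m$ times through the four directions in the fixed ordering, with consecutive interval lengths $\beta_1,\dots,\beta_{4m}$. Their word distribution $\Psi_m(\beta)\in\mathbb R^W$ is polynomial in $\beta$. Regard $\Psi_m$ as a map on the affine hyperplane $H_m=\{\sum_i\beta_i=1\}$.

Its differential has rank at most $|W|$. Let $D$ be the largest rank over all $m$ and all points of $H_m$. A nonzero polynomial minor cannot vanish on an open set. So rank $D$ is attained, for some $m$, at a point $\beta^0$ with positive coordinates.

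**Step 2.** For $a\in\mathbb R^4$ and $\beta\in H_m$, define
$$\Theta(a,\beta)=\Psi_{m+1}\Big(a,\big(1-\textstyle\sum_ia_i\big)\beta\Big).$$
Then $\Theta(0,\beta)=\Psi_m(\beta)$. By maximality of $D$, the map $\Theta$ has constant rank $D$ near $(0,\beta^0)$.

Choose a coordinate projection $\Pi:\mathbb R^W\to\mathbb R^D$ and a linear map $L$ such that $\Gamma=(\Pi\Psi_m,L)$ is a local diffeomorphism of $H_m$ at $\beta^0$. By the constant rank theorem, $\Pi\Theta$ determines $\Theta$ near $(0,\beta^0)$. Hence the smooth maps
$$T_a(\beta)=\Gamma^{-1}\big(\Pi\Theta(a,\beta),L\beta\big)$$
satisfy, for $(a,\beta)$ near $(0,\beta^0)$,
$$T_0=\mathrm{id},\qquad\Theta(a,\beta)=\Psi_m(T_a\beta).\tag{7}$$

**Step 3.** Let $\beta$ be uniform on a sufficiently small closed ball about $\beta^0$ in $H_m$. As $a\to0$, the maps $T_a$ converge to the identity in $C^1$ on this ball. By change of variables, the law of $T_a\beta$ converges to that of $\beta$ in total variation.

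Choose $\gamma\in(0,1)$ so small that, whenever $\|a\|_1\le\gamma$, equation (7) holds on the ball, $T_a\beta$ has positive coordinates, and the total variation distance is at most $1/4$. This choice depends only on $k$.

**Step 4.** Now fix the ensemble and take $\eta=\gamma/20$ in Section A.5. Let $q_{y,\beta}$ be the $(y,\gamma)$-profile whose outer intervals have lengths $(1-\gamma)\beta$. For central $x$, its recentered word distribution is $\Theta(a,\beta)$, where $\|a\|_1=\gamma$ and $a$ does not depend on $\beta$.

Let $\pi$ be the probability that $F_\xi=1$ under $\Psi_m(\beta)^n$, averaged over $\xi$ and $\beta$. By (5), (7) and Step 3, the averaged probability of output 1 is within $1/4$ of $\pi$, for both $y$ and every central $x$. Therefore
$$\mathbb E_\beta\big[\mathcal E(q_{0,\beta})+\mathcal E(q_{1,\beta})\big]\ge\gamma\big(\pi-\tfrac14\big)+\gamma\big(1-\pi-\tfrac14\big)=\frac\gamma2 .$$
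Some $q_{y,\beta}$ has error at least $\gamma/4$. By (4), the theorem holds with $c_k=\gamma/5$. ∎
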